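# A Kraft Inequality for Token-wise Learning Rates in Embedding Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Frequency-aware SGD (Li et al., 2021) has a separate convergence bound for each token, and each bound contains the gradient noise of the entire vocabulary. We ask whether the noise of other tokens can really slow a token down. We show that it can, at full strength, even between tokens that never share a sample. This determines, up to an absolute constant, the worst-case coefficient of $1/\sqrt T$ for every token under any constant token-wise learning rates. It also characterizes what learning rates can achieve, including time-varying and counter-based ones. If token $k$ needs $S_k$ times as many samples as when it is trained alone, then $\sum_k 1/S_k=O(1)$, and every vector with $\sum_k 1/S_k\le 1$ is attainable. Frequency-aware SGD is the Shannon code for this Kraft inequality. Finally, we show that the interference disappears when the noise is white and the learning rates give all tokens the same temperature.

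## 1 Introduction

An embedding table stores one vector for each user, item or word, collectively called tokens. A training sample touches few rows of the table, and rows are touched at very different frequencies. It is therefore common to give each token its own learning rate.

Li et al. (2021) developed a non-convex theory of this practice. Their Frequency-aware SGD (FA-SGD) gives a token of frequency $p_k$ a rate proportional to $1/\sqrt{p_k}$. Let $L$ be the smoothness, $\Delta$ the initial gap and $\sigma_l^2$ the noise variance of token $l$. After $T$ samples, the leading terms of their bounds on the squared gradient of token $k$ are

$$
\sqrt{\frac{L\Delta\,p_k\sum_l p_l\sigma_l^2}{T}}\quad\text{for FA-SGD},\qquad \sqrt{\frac{L\Delta\sum_l p_l^2\sigma_l^2}{T}}\quad\text{for SGD}.
$$

Both expressions charge one token for the noise of all the others. The sums arise because the proof bounds a weighted total of the squared gradients and then discards every term but one. On a uniform vocabulary of size $N$, this step loses a factor of $N$ for the average token, so the sums look like artifacts. If they were, each learning rate could be tuned separately, and comparing the two bounds would say little about the two algorithms.

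> **Questions.** *Can the noise of other tokens keep a token from converging? Which token-wise convergence rates can a choice of learning rates guarantee simultaneously?*

**Our contributions.** We answer both questions up to absolute constants, for a fixed vocabulary and $T\to\infty$.

- We construct smooth losses on which every token converts its noise into directed motion, and the resulting work is delivered to one prescribed token. Consequently both bounds above are tight for every token.
- We characterize the achievable rates by a Kraft inequality. FA-SGD minimizes the frequency-weighted geometric mean of the slowdowns. It is nevertheless polynomially slower than SGD on the head of some Zipf distributions, and exponentially slower than a rank-based rule on exponential tails.
- We prove that the interference requires a temperature difference. It shrinks quadratically as the learning-rate-weighted noise covariance approaches a multiple of the identity.

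### 1.1 Related Literature

**Learning rates for sparse features.** The convex theory of per-coordinate rates includes Duchi et al. (2011, 2013), and Golovin et al. (2013) study counter-based rates. Kunstner and Bach (2025) and Everett and Paquette (2026) analyze imbalanced or sparse updates in solvable models. The closest work is Li et al. (2021), who prove upper bounds and leave their optimality open. Proposition 1 below is their argument, which follows Ghadimi and Lan (2013).

**Lower bounds for non-convex problems.** Drori and Shamir (2020) and Arjevani et al. (2023) bound the norm of the full gradient from below. Jiang et al. (2025) treat the $\ell_1$ norm with a coordinate-separable construction. These results do not show that the noise of many blocks can appear in the gradient of one prescribed block, and separable constructions cannot show it.

**SGD out of equilibrium.** Chaudhari and Soatto (2018) observed that anisotropic gradient noise can sustain probability currents. Our construction borrows the ratchet of Feynman et al. (1963), in the form of two shifted sawtooth potentials (Chauwin et al., 1994); see Reimann (2002) for a survey. Our positive result adapts free-energy dissipation (Jordan et al., 1998) and its use for stationarity guarantees (Balasubramanian et al., 2022) to individual blocks.

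**Notations:** $\|\cdot\|$ is the Euclidean norm of a vector or the spectral norm of a matrix. Logarithms are natural. We write "w.h.p." for "with probability tending to one as $T\to\infty$".

## 2 Problem Setup

We use the model of Li et al. (2021). The vocabulary $X=U\cup V$ consists of $N$ users and items, $D$ is a distribution on $U\times V$, and

$$
f(\Theta)=\sum_{i\in U,\,j\in V}D_{ij}\,\ell(\theta_i,\theta_j;y_{ij}),\qquad \Theta\in\mathbb R^{N\times d}.
$$

Set $D_{ji}=D_{ij}$ and $p_k=\sum_lD_{kl}$, so that $\sum_kp_k=2$. The *interaction graph* joins $k$ and $l$ when $D_{kl}>0$.

At step $t$ the algorithm draws a fresh pair from $D$ and updates each of its two tokens by

$$
\theta_k^{t+1}=\theta_k^t-\eta_k^tg_k^t,
$$

where $g_k^t$ is the gradient of the sampled loss in $\theta_k$. Given that $k$ is sampled, $g_k^t$ has mean $\nabla f_k^t/p_k$, where $\nabla f_k^t$ is row $k$ of $\nabla f(\Theta^t)$. The noise $\delta^t$ has rows $\delta_k^t=g_k^t-\nabla f_k^t/p_k$ for the two sampled tokens, and zero rows elsewhere.

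**Assumption 1 (Variance).** At every table that the algorithm can reach, $\mathbb E[\|\delta_k^t\|^2\mid k\text{ is sampled}]\le\sigma_k^2$.

**Assumption 2 (Smoothness and gap).** The loss $\ell(u,v;y)$ is $C^2$ and symmetric in $u,v$, with $\|\nabla^2_{uu}\ell\|,\|\nabla^2_{uv}\ell\|\le L$. Moreover, $f(\Theta^0)-\inf f\le\Delta$.

Throughout, $D,L,\Delta$ and the $\sigma_k>0$ are fixed and satisfy the following condition.

**Assumption 3 (Non-degeneracy).** The interaction graph is connected, every token has at least two neighbors, and $\sum_kp_k\sigma_k^2\le2L\Delta$.

**Remark 1.** Different components do not interact, and a token with one neighbor has no noise. For equal variances, the last condition is $\sigma^2\le L\Delta$, which Li et al. also impose in their counter-based corollaries. We use it only to realize our construction with a single loss shared by all pairs.

**Definition 1 (Schedule).** A schedule specifies, for each horizon $T$, rates $\eta_k^t\in[0,1/(4L)]$ that are functions of the pairs drawn before step $t$. We require a *profile*, meaning continuous integrable functions $a_k:(0,1)\to(0,\infty)$ such that for all $0<s<s'<1$, in probability,

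$$
\max_{sT\le t\le s'T}\big|\sqrt T\eta_k^t-a_k(t/T)\big|\to0,\qquad \frac1{\sqrt T}\sum_{t<sT}\eta_k^t\to A_k(s):=\int_0^sa_k .
$$

The schedule has *constant rates* if $\eta_k^t=\min\{1/(4L),a_k/\sqrt T\}$ for numbers $a_k>0$.

SGD and FA-SGD have constant rates $a_k=\alpha$ and $a_k=\alpha/\sqrt{p_k}$. By the law of large numbers, the counter-based CF-SGD of Li et al. has the same form of profile as FA-SGD. The clipped rule $\alpha/\sqrt{\text{count}}$ has profile $\alpha/\sqrt{p_ks}$. Warm-up and cosine decay are also covered, and they may differ between tokens.

The worst-case rate of token $k$ under a schedule is

$$
R_k=\limsup_{T\to\infty}\ \sup\ \sqrt T\cdot\frac1T\sum_{t<T}\mathbb E\|\nabla f_k^t\|^2,
$$

where the supremum is over dimensions, losses and initial tables satisfying Assumptions 1 and 2. Define the *noise powers*

$$
P_l(a)=Lp_l^2\sigma_l^2a_l^2,\qquad P(a)=\sum_{l\in X}P_l(a).
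$$

**Proposition 1.** Under constant rates, uniformly over instances,

$$
\sum_{k\in X}\frac{a_k}{\sqrt T}\sum_{t<T}\mathbb E\|\nabla f_k^t\|^2\le(1+o(1))\,(\Delta+P(a)).
$$

## 3 Theoretical Results

We first determine the worst-case rate of a single token. We then describe the rates that can be guaranteed together, and finish with a condition under which tokens do not interfere. All proofs are in Appendix A.

### 3.1 The worst-case rate of a token

**Theorem 1 (Full interference).** There is an absolute constant $c>0$ such that, for every schedule and every token $k$,

$$
R_k\ \ge\ c\int_0^1\frac{\Delta+P(a(s))}{a_k(s)}\,ds .
$$

The same holds with $\liminf$ in the definition of $R_k$. In particular, for constant rates,

$$
c\,\frac{\Delta+P(a)}{a_k}\ \le\ R_k\ \le\ \frac{\Delta+P(a)}{a_k},
$$

and embeddings of dimension five suffice for the lower bound.

Thus any prescribed token can take a constant share of the sum in Proposition 1. The constant does not depend on $N$, on the frequencies, or on distances in the interaction graph.

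In the hard instance, each token has one noisy coordinate, whose fluctuations switch a noiseless coordinate between two sawtooth potentials. The noiseless coordinate then advances even against a load, and does work at a rate proportional to $P_l$. One-sided penalties along a spanning tree act as ropes that carry this work to token $k$. That token is towed, so its gradient stays large.

**Remark 2.** CF-SGD returns an iterate from the second half of the run. The lower bound holds for this output rule too, with the integral taken over $(1/2,1)$. One places the point $s_0$ and the windows of Appendix A.3 in that interval.

### 3.2 Which rates can learning rates achieve?

If all other embeddings are frozen, the best bound that Proposition 1 gives for token $k$ is

$$
R_k^{\rm solo}=\min_{a_k>0}\frac{\Delta+P_k(a)}{a_k}=2p_k\sigma_k\sqrt{L\Delta}.
$$

Define the *slowdown* $S_k=(R_k/R_k^{\rm solo})^2$. It is the factor by which the sample size must grow to match this guarantee.

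**Theorem 2 (Kraft inequality).** Every schedule satisfies

$$
\sum_{k\in X}\frac1{S_k}\le\frac1{c^2}.
$$

Conversely, let $q_k>0$ and $\sum_kq_k\le1$. The constant rates

$$
a_k=\frac{\sqrt{q_k\Delta/L}}{p_k\sigma_k}\tag{1}
$$

give $S_k\le1/q_k$ for all $k$. If $\sum_kq_k=1$, they also give $S_k\ge c^2/q_k$.

Choosing learning rates therefore amounts to choosing a probability vector $q$, with $\log S_k$ in the role of a codeword length. The tunings of Li et al. are instances of (1). They have $q_k\propto p_k\sigma_k^2$ for FA-SGD and $q_k\propto p_k^2\sigma_k^2$ for SGD, with total mass one. The next two corollaries assume $\sigma_k=\sigma$ for all $k$.

**Corollary 1 (FA-SGD is the Shannon code).** Let $\pi=p/2$, $H=-\sum_k\pi_k\log\pi_k$ and $H_2=-\log\sum_k\pi_k^2$. Every schedule satisfies

$$
\prod_kS_k^{\pi_k}\ge c^2e^{H}.
$$

For FA-SGD this product is at most $e^H$. For SGD it lies between $c^2e^{2H-H_2}$ and $e^{2H-H_2}$.

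So the typical slowdown is at least a constant times the perplexity of the token distribution, and the inverse square root of the frequency attains this order. For individual tail tokens, a universal code in the style of Elias (1975) can do much better.

**Corollary 2 (Exponential and polynomial tails).** Define *rank-aware SGD* by using $q_k=1/(8n\log^2(n+1))$ in (1) when $k$ is the $n$-th most frequent user or item. Suppose users and items have the same frequency sequence $(p_n)$. Up to factors depending only on $\tau$ or $\nu$, the slowdown at rank $n$ is as follows.

| Frequencies | SGD | FA-SGD | Rank-aware SGD |
|---|---|---|---|
| $p_n\propto e^{-\tau n}$ | $e^{2\tau n}$ | $e^{\tau n}$ | at most $n\log^2(n+1)$ |
| $p_n\propto n^{-\nu}$, $\nu>1$ | $n^{2\nu}$ | $n^{\nu}$ | at most $n\log^2(n+1)$ |
| $p_n\propto n^{-\nu}$, $\frac12<\nu<1$ | $n^{2\nu}$ | $N^{1-\nu}n^{\nu}$ | at most $n\log^2(n+1)$ |

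The first two rows turn the comparison of upper bounds in Li et al. into a separation between the algorithms. In the last row, FA-SGD needs a factor of order $N^{1-\nu}$ more samples than SGD for the most frequent token.

### 3.3 When does the interference disappear?

Our ratchet uses a noisy coordinate and a noiseless one. Some difference of this kind is necessary. Let $\Sigma(\Theta)$ be the $Nd\times Nd$ covariance matrix of the noise at $\Theta$, and let $\mathsf A=\operatorname{diag}(a_lI_d)$. We regard $\frac12\mathsf A^{1/2}\Sigma\,\mathsf A^{1/2}$ as a matrix of temperatures.

**Theorem 3 (Nearly equal temperatures).** Fix constant rates, a dimension $d$, and numbers $\vartheta>0$ and $\gamma\in[0,1/2]$. Restrict the supremum in $R_k$ to instances of dimension $d$ such that, at every reachable table,

$$
(1-\gamma)\vartheta I\preceq\tfrac12\mathsf A^{1/2}\Sigma(\Theta)\mathsf A^{1/2}\preceq(1+\gamma)\vartheta I .
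$$

Then

$$
R_k\le\frac{2\big(\Delta+P_k(a)+2\gamma^2P(a)\big)}{a_k}.
$$

**Corollary 3 (White noise).** Let $\sigma_k=\sigma$ and fix $d$, $\varsigma>0$ and $\gamma\le1/2$. Restrict to instances on which $\Sigma(\Theta)$ stays between $(1-\gamma)$ and $(1+\gamma)$ times $\varsigma^2\operatorname{diag}(p_lI_d)$. Then suitable rates $a_k\propto1/p_k$ give $S_k\le4(1+2\gamma^2N)$ for all $k$.

For sufficiently white noise, inverse-frequency rates thus give every token its solo rate simultaneously, without convexity.

## 4 Conclusion

Under variance bounds alone, the noise of every token can reach every other token, and learning rates can only distribute the resulting slowdown as a prefix code distributes length. This makes the bounds of Li et al. tight and identifies the criterion for which FA-SGD is optimal.

The results concern the leading coefficient as $T\to\infty$. The constant $c$ is small, and the hard instance depends on the horizon, the profile and the target token. We make no claim about how large the interference is in trained recommendation models. The Kraft inequality constrains the schedules of Definition 1, and does not address momentum, gradient-dependent rates or general first-order methods.

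## A Analysis

Constants hidden in $O(\cdot)$, $o(\cdot)$ and $\asymp$ may depend on everything that is fixed before $T\to\infty$. The constants $C,c_0,c_1,\lambda,\pi_0$ are absolute.

### A.1 Proof of Proposition 1

The Hessian blocks of $f$ satisfy $\|\nabla^2_{kk}f\|\le Lp_k$ and $\|\nabla^2_{ij}f\|\le LD_{ij}\le L\min\{p_i,p_j\}$. Moving rows $i,j$ by $u,v$ therefore increases $f$ by at most

$$
\langle\nabla f_i,u\rangle+\langle\nabla f_j,v\rangle+Lp_i\|u\|^2+Lp_j\|v\|^2 .
$$

Averaging over the sample gives

$$
\mathbb E[f(\Theta^{t+1})\mid\Theta^t]\le f(\Theta^t)-\sum_k\eta_k(1-L\eta_k)\|\nabla f_k^t\|^2+L\sum_k\eta_k^2p_k^2\sigma_k^2 .
$$

Sum over $t<T$ and use $\eta_k=a_k/\sqrt T$ for large $T$. ∎

### A.2 A ratchet driven by gradient noise

Fix two smooth $1$-periodic functions:

- $b:\mathbb R\to[0,1]$, equal to $1$ on $[0,0.4]$ and to $0$ on $[0.5,0.9]$;
- $Q\ge0$, with $Q'(z)=-2$ whenever $\operatorname{dist}(z,\mathbb Z)\ge1/8$.

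Put
$$
\Omega(x,z)=b(x)Q(z)+(1-b(x))\,Q(z+\tfrac12).
$$

**Lemma 1.** There are absolute constants $\lambda,c_1\in(0,1)$ with the following property. Fix $p\in(0,1]$ and a bounded random variable $\zeta$ of mean zero and variance one. Let $n\asymp T$ and $\bar h\asymp T^{-1/2}$. At each of $n$ steps, independently of the past, a visit occurs with probability $p$. At a visit, using a fresh copy of $\zeta$, update simultaneously

$$
x\leftarrow x-\lambda h_t(x+\partial_x\Omega)-\frac{h_t}{\sqrt{\bar h}}\,\zeta,\qquad z\leftarrow z-20h_t(\partial_z\Omega+e_t).\tag{2}
$$

Here $h_t\in[\bar h,2\bar h]$ and the load $e_t\in[0,1]$ are predictable. Suppose that, surely and uniformly in $t$, we have $|x_t|=O(T^{1/4})$ and $h_t/\bar h=\omega(t/n)+o(1)$ for a fixed continuous function $\omega$. Then w.h.p.

$$
z_t-z_0\ge c_1p\bar h\,t-o(\sqrt T)\qquad\text{for all }t\le n .
$$

*Proof.* **Checkpoints.** Call the points of $\frac14+\frac12\mathbb Z$ checkpoints. Within distance $1/8$ of a checkpoint, $\partial_z\Omega=-2$ for every $x$, so $z$ moves forward. Since all steps of $z$ are $o(1)$, it never falls below a checkpoint that it has reached.

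Between two consecutive checkpoints, one of the two conditions $b(x)=1$ and $b(x)=0$ makes $\partial_z\Omega=-2$ on the whole interval. While that condition holds and $z$ is in the interval, each visit advances $z$ by at least $20h_t$.

**Trials.** Divide time into trials of $\lceil1/(p\bar h)\rceil$ steps. There are $\asymp\sqrt T$ of them. When a fraction $s$ of a trial has elapsed, let $M_s$ be the sum of the noise terms of (2) in the trial so far. Let $K_s$ be the sum of $h_t$ over its visits so far. Call the trial *lucky* if

$$
|M_s-2s|\le\tfrac1{20}\quad\text{and}\quad K_{s'}-K_s\ge s'-s-\tfrac1{20}\qquad(0\le s\le s'\le1).
$$

Call it *calm* if the sum of $\lambda h_t|x+\partial_x\Omega|$ over its visits is at most $1/20$.

In a lucky and calm trial, $x$ stays within $0.1$ of $x_{\rm start}+2s$. This line crosses an integer translate of each of $[0.1,0.3]$ and $[0.6,0.8]$, spending time $0.1$ in each. So there is a period with $b(x)=1$ and a period with $b(x)=0$, and in each of them $20K$ grows by at least $1-o(1)$. Hence $z$ reaches a new checkpoint.

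**Many trials are lucky.** Within one trial, $h_t/\bar h=\omega_0+o(1)$ for a deterministic $\omega_0\in[1,2]$. Replacing $h_t$ by $\omega_0\bar h$ changes $M$ by a martingale of variance $o(1)$. By Donsker's theorem and the law of large numbers, $(M_s,K_s)$ is asymptotically distributed as $(\omega_0B_s,\omega_0s)$, where $B$ is a Brownian motion. This holds conditionally on the past and uniformly over trials.

Brownian motion stays in a tube around a line through the origin with positive probability, uniformly over bounded slopes. So for large $T$, each trial is lucky with conditional probability at least an absolute $\pi_0>0$. By Doob's inequality, w.h.p. at least $\pi_0j-o(\sqrt T)$ of the first $j$ trials are lucky, for all $j$.

**Most trials are calm.** Let $\mathcal V(x)=\sqrt{\lambda^{-1}+x^2}$. Then $|\mathcal V'|\le1$, $0\le\mathcal V''\le\sqrt\lambda$ and $x\mathcal V'(x)\ge|x|-\lambda^{-1/2}$. We also have $|\partial_x\Omega|\le C$, $h_t|x|=o(1)$ and $h_t^2/\bar h\le2h_t$. By Taylor's formula, the conditional mean change of $\mathcal V$ at a visit is at most

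$$
-\tfrac12\lambda h_t|x|+C\sqrt\lambda\,h_t .
$$

The initial value of $\mathcal V$ is $O(T^{1/4})$. Its increments are $O(T^{-1/4})$, so its martingale part is uniformly $o(\sqrt T)$ w.h.p. Also, w.h.p. the sum of $h_t$ over the visits of the first $j$ trials is at most $2j+o(\sqrt T)$ for all $j$. Summing over these visits gives

$$
\sum\lambda h_t|x+\partial_x\Omega|\le C\sqrt\lambda\,j+o(\sqrt T).
$$

Choose $\lambda$ so that $20C\sqrt\lambda\le\pi_0/2$. Then at least $\pi_0j/2-o(\sqrt T)$ of the first $j$ trials are both lucky and calm. Checkpoints are $1/2$ apart, so the lemma holds with $c_1=\pi_0/4$. ∎

### A.3 The hard instance

Fix the profile, the target $k$, a point $s_0\in(0,1)$, and a spanning tree of the interaction graph rooted at $k$.

Fix also finitely many disjoint closed intervals $I\subset(0,1)$, called *windows*. We take each short enough that there are numbers $\bar a_l=\bar a_l(I)$ with $\bar a_l<a_l<2\bar a_l$ on $I$ for all $l$. Enlarge each window on both sides to an interval $I^+$, keeping these properties. The margin is chosen in Step 2 of Appendix A.4, independently of $T$.

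Put $L_0=c_0L$, $\varsigma_l^2=c_0\sigma_l^2/4$ and $\epsilon=1/(24N)$, where $c_0\in(0,1)$ is chosen in Lemma 2. Let $\chi$ be smooth, with $\chi=0$ on $(-\infty,\epsilon]$, $\chi'=1$ on $[2\epsilon,\infty)$ and $0\le\chi'\le1$.

We first build a nonnegative loss $\ell_{lj}$ for each edge. To *give a term to token $l$* is to add it to the loss of every edge at $l$, so that it enters $f$ with weight $p_l$. All coordinates below start at zero.

**Noisy coordinate.** Token $l$ stores a coordinate $\mathsf x_l$. Since $l$ has at least two neighbors, there are numbers $\xi_{lj}$ of mean zero and variance $\varsigma_l^2$ under $j\sim D_{lj}/p_l$. For each neighbor $j$, add $(L_0\mathsf x_l+\xi_{lj})^2/(2L_0)$ to $\ell_{lj}$.

**Clock.** Let $G_l:\mathbb R\to(0,\infty)$ be smooth and constant outside a compact set. Token $l$ stores $T^{1/4}\int_0^{\kappa_l}G_l$, and we call $\kappa_l$ its clock reading. Give it the term

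$$
p_l^{-1}\int_{\kappa_l}^\infty G_l^2\psi_l,
$$

where $\psi_l$ decreases smoothly from $1$ on $(-\infty,A_l(1)]$ to $0$ on $[A_l(1)+1,\infty)$. We choose the $G_l$ so that

$$
\sum_l\int_0^{A_l(1)+1}G_l^2\le\frac\Delta2,\qquad\int_0^1G_k(A_k(s))^2\,ds\ge\frac{\Delta}{8a_k(s_0)}.\tag{3}
$$

To do so, let $G_k^2$ put mass $\Delta/4$ very near $A_k(s_0)$, make all remaining mass small, and use $dA_k=a_k\,ds$.

Each window has its own copy of the remaining coordinates and terms. We suppress the window in the notation and set

$$
\bar h_l=\frac{L_0\bar a_l}{\lambda\sqrt T},\qquad r_l^2=\frac{\lambda\varsigma_l^2\bar a_l}{L_0\sqrt T},\qquad Z_l=c_1p_l\bar h_l|I|T,
$$

$$
W_l=p_lL_0r_l^2Z_l=\tfrac14c_1c_0^2\,|I|\,P_l(\bar a),\qquad W=\sum_lW_l.\tag{4}
$$

**Ratchet.** Token $l$ stores $r_l\sqrt{\lambda/20}\;z_l$ and is given the term

$$
L_0r_l^2\,\phi_l(\kappa_l)\,\Omega(\mathsf x_l/r_l,z_l).
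$$

The smooth cutoff $\phi_l:\mathbb R\to[0,1]$ equals $1$ near $A_l(I)$ and is supported in the interior of $A_l(I^+)$. Cutoffs of different windows therefore have disjoint supports.

**Ropes.** Token $l$ stores $T^{1/4}\rho_lw_l$, where

$$
\rho_l^2=\tfrac12\bar a_l|I|W_l\quad(l\ne k),\qquad\rho_k^2=4\bar a_k|I|W .
$$

Give it the term $(W_l/p_l)\,\chi(z_l/Z_l-w_l)$. If $l$ has parent $j$, also add $(F_l/D_{lj})\,\chi(w_l-w_j)$ to $\ell_{lj}$. Here $F_l$ is half the sum of $W_m$ over the subtree rooted at $l$, including $l$. The ropes thus contribute to $f$ the amount

$$
\sum_lW_l\,\chi(z_l/Z_l-w_l)+\sum_{l\ne k}F_l\,\chi\big(w_l-w_{\operatorname{parent}(l)}\big).\tag{5}
$$

**Lemma 2.** For a small absolute $c_0$ and all large $T$, there is an instance satisfying Assumptions 1 and 2, with one extra coordinate per token, whose trajectories and gradients are those of the edge losses above.

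*Proof.* **Smoothness.** The quadratic terms have Hessian of norm $L_0$. At most one ratchet term of a token is active at any point, and its Hessian in the stored noisy and ratchet coordinates has norm at most $CL_0/\lambda$. All other contributions are $O(T^{-1/2})$, because $r_l\asymp T^{-1/4}$ and $r_lZ_l\asymp T^{1/4}$. A small absolute $c_0$ therefore gives $\|\nabla^2\ell_{lj}\|\le L/4$.

**Variance and initial value.** The only parts of $g_l^t$ that depend on the partner are $\xi_{lj}$ and rope forces of size $O(T^{-1/4})$. So the conditional variance is $\varsigma_l^2+o(1)\le\sigma_l^2$. By (3) and Assumption 3,

$$
f(\Theta^0)\le\sum_l\frac{p_l\sigma_l^2}{8L}+\frac\Delta2+o(1)\le\Delta .
$$

**A single symmetric loss.** Only finitely many tables are reachable in $T$ steps. Choose a smooth, eventually constant function $\Gamma:[0,\infty)\to[0,\infty)$ with $0\le\Gamma'\le1$ and $y|\Gamma''(y)|\le1/2$. We take it equal to the identity on an initial interval extending beyond all reachable loss values. Nonnegativity and smoothness give $\|\nabla\ell_{lj}\|^2\le(L/2)\ell_{lj}$. Hence $\Gamma\circ\ell_{lj}$ is bounded, has bounded gradient, and has Hessian of norm at most $L/2$.

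Number the tokens $1,\dots,N$. Let $\psi:\mathbb R\to[0,1]$ be a smooth bump supported in $(-\frac12,\frac12)$ and equal to $1$ near $0$. With $\ell_{jl}(v,u)=\ell_{lj}(u,v)$, define

$$
\ell\big((u_0,u),(v_0,v);y\big)=\sum_{(l,j):\,D_{lj}>0}\psi(u_0/J-l)\,\psi(v_0/J-j)\,\Gamma(\ell_{lj}(u,v)).
$$

This loss is symmetric and nonnegative, so $\inf f\ge0$. At most one summand is active at any point, and for $J$ large enough the Hessian has norm at most $L$. Initialize the extra coordinate of token $l$ at $lJ$. Its gradient is always zero, so it never moves and each sample uses the intended edge loss. ∎

### A.4 Proof of Theorem 1

The upper bound follows from Proposition 1. For the lower bound, we run the algorithm on the instance above.

On a compact interval containing every $I^+$, clip $\sqrt T\eta_l^t$ to a deterministic band of width $o(1)$ around $a_l(t/T)$. If the band shrinks slowly enough, this preserves predictability and w.h.p. changes nothing. We may thus assume that $\bar a_l\le\sqrt T\eta_l^t\le2\bar a_l$ on each $I^+$.

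**Step 1: the clocks keep time.** The ratchet terms exert a force $O(T^{-3/4})$ on the stored clock coordinate, whose own term exerts $T^{-1/4}G_l\psi_l/p_l$. So $\kappa_l$ is nondecreasing. While $\kappa_l\le A_l(1)$, each visit increases it by $(1+o(1))\eta_l^t/(p_l\sqrt T)$. The martingale

$$
\frac1{\sqrt T}\sum_{t<sT}\eta_l^t\big(\mathbf 1\{l\text{ is sampled at }t\}/p_l-1\big)
$$

has predictable variation at most $(4Lp_lT)^{-1}\sum_{t<sT}\eta_l^t$, which tends to zero in probability. Hence the reading at time $\lfloor sT\rfloor$ tends to $A_l(s)$ in probability, for every $s<1$.

It follows that w.h.p. the cutoffs of a window $I$ vanish before $I^+$ and equal $1$ throughout $I$. By bounded convergence and (3), the clock coordinate of the target contributes at least $\Delta/(8a_k(s_0))-o(1)$ to $T^{-1/2}\sum_t\mathbb E\|\nabla f_k^t\|^2$.

**Step 2: the state when a window opens.** Before $I^+$, the variables $z_l,w_l$ of this window stay at zero. As long as all $|z_l|/Z_l\le\epsilon$, the ropes exert no force. During that time the $w_l$ stay at zero, and $z_l/Z_l$ moves by at most $C/(p_l|I|T)$ per step. Choose the margin of $I^+$ smaller than $\epsilon|I|\min_lp_l/(2C)$. Then w.h.p. $w_l=0$ and $|z_l|/Z_l\le\epsilon$ for all $l$ when $I$ opens.

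**Step 3: the ratchets advance.** Let $\hat t\in[0,1]$ be the fraction of $I$ that has elapsed. During $I$, fix the cutoffs at $1$ for this window and at $0$ for the others. W.h.p. this changes nothing.

Direct differentiation shows that $(\mathsf x_l/r_l,z_l)$ follows (2), with

$$
h_t=\eta_l^tL_0/\lambda,\qquad\bar h=\bar h_l,\qquad\zeta=\xi_{lj}/\varsigma_l,\qquad e_t=\chi'(z_l/Z_l-w_l).
$$

Every update of $\mathsf x_l$ since time zero has the form $(1-\eta L_0)\mathsf x_l+\eta\cdot O(1)$ with $\eta L_0\le1$. So $\mathsf x_l=O(1)$ and $\mathsf x_l/r_l=O(T^{1/4})$. Lemma 1 and a union bound give, w.h.p.,

$$
z_l/Z_l\ge\hat t-2\epsilon\qquad\text{for all }l,\text{ throughout }I.\tag{6}
$$

**Step 4: the ropes transmit the motion.** During $I$, the increments of $w_l$ are $O(1/T)$, so its martingale part is uniformly $o(1)$ w.h.p. Its conditional mean increment is $-\eta_l^t\,\partial_{w_l}f/(\sqrt T\rho_l^2)$.

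Let $l\ne k$ and $m\ge0$. Suppose that $z_l/Z_l$, and $w_j$ for every child $j$ of $l$, are at least $\hat t-m$ throughout $I$. Whenever $w_l<\hat t-m-2\epsilon$, all ropes pulling $w_l$ forward have $\chi'=1$. By (5), at such times

$$
-\partial_{w_l}f\ \ge\ W_l+\sum_{j\text{ child of }l}F_j-F_l\ =\ \tfrac12W_l .
$$

By the choice of $\rho_l$, the mean increment of $w_l$ is then at least $1/(|I|T)$, which is the increment of $\hat t$.

Initially $w_l=0\ge\hat t-m-2\epsilon$. At any later time, go back to the last time this inequality held and sum the increments since then. This gives $w_l\ge\hat t-m-2\epsilon-o(1)\ge\hat t-m-3\epsilon$. Induction from the leaves, using (6), shows that w.h.p.

$$
w_l\ge\hat t-3N\epsilon=\hat t-\tfrac18\qquad\text{for all }l\ne k,\text{ throughout }I.\tag{7}
$$

**Step 5: the target is towed.** By (5), we always have $0\le-\partial_{w_k}f\le W$. By the choice of $\rho_k$, w.h.p. $w_k\le\hat t/2+o(1)$ throughout $I$.

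For $\hat t\ge1/2$, inequalities (6) and (7) then show that all ropes at the root have $\chi'=1$. Hence $-\partial_{w_k}f=W_k+\frac12(W-W_k)\ge W/2$. The squared derivative in the stored coordinate is at least

$$
\frac{(W/2)^2}{\sqrt T\rho_k^2}=\frac{W}{16\,\bar a_k|I|\sqrt T}.
$$

This holds w.h.p. for $|I|T/2-O(1)$ steps. So the window contributes at least $W/(32\bar a_k)-o(1)$ to $T^{-1/2}\sum_t\mathbb E\|\nabla f_k^t\|^2$.

The clock and the windows use different coordinates, so their contributions add. On $I$ we have $P(a)/a_k\le4P(\bar a)/\bar a_k$. Therefore (4) gives

$$
\liminf_{T\to\infty}\frac1{\sqrt T}\sum_{t<T}\mathbb E\|\nabla f_k^t\|^2\ \ge\ \frac{\Delta}{8a_k(s_0)}+\frac{c_1c_0^2}{512}\sum_I\int_I\frac{P(a(s))}{a_k(s)}\,ds .
$$

The windows can cover all but an arbitrarily small part of any compact subinterval of $(0,1)$, and $\sup_{s_0}1/a_k(s_0)\ge\int_0^11/a_k$. Taking suprema proves the lower bound.

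For constant rates, the single window $[1/4,3/4]$ suffices with $c=c_1c_0^2/1024$. Each token then has five coordinates. ∎

### A.5 Proofs of Theorem 2 and Corollaries 1 and 2

*Proof of Theorem 2.* By Theorem 1 and Jensen's inequality for $x\mapsto x^{-2}$,

$$
\frac1{S_k}=\frac{4\Delta Lp_k^2\sigma_k^2}{R_k^2}\le\frac1{c^2}\int_0^1\frac{4\Delta P_k(a(s))}{(\Delta+P(a(s)))^2}\,ds .
$$

Sum over $k$ and use $4\Delta P\le(\Delta+P)^2$.

For the rates (1), $P_k=q_k\Delta$. Hence $(\Delta+P)/a_k\le2\Delta/a_k=R_k^{\rm solo}/\sqrt{q_k}$, with equality when $\sum_kq_k=1$. Theorem 1 gives both remaining claims. ∎

*Proof of Corollary 1.* By concavity of the logarithm,

$$
H-\sum_k\pi_k\log S_k=\sum_k\pi_k\log\frac1{\pi_kS_k}\le\log\sum_k\frac1{S_k}\le\log c^{-2}.
$$

For the two algorithms, apply Theorem 2 with $q_k=\pi_k$ and $q_k=\pi_k^2e^{H_2}$. ∎

*Proof of Corollary 2.* Up to absolute constants, Theorem 2 gives slowdown $1/p_n$ for FA-SGD and $\sum_mp_m^2/p_n^2$ for SGD. In all three rows, $\sum_mp_m^2$ is of order $p_1^2$. The frequency $p_1$ is of order $1$ in the first two rows and of order $N^{\nu-1}$ in the third. Finally, $\sum_{n\ge1}1/(n\log^2(n+1))<4$, so the rank-aware weights of users and items sum to less than one. ∎

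### A.6 Proofs of Theorem 3 and Corollary 3

We prove an estimate for a diffusion, and then transfer it to the algorithm on short blocks of steps.

**Lemma 3.** Let $\Phi$ be $C^2$ on $\mathbb R^n$, $n=Nd$, with $\|\nabla^2\Phi\|\le\Lambda$ and $\operatorname{tr}\nabla^2_{ll}\Phi\le\beta_l$, where $\beta_l\ge0$. Put $\beta=\sum_l\beta_l$. Let $\mathsf C$ be a constant symmetric matrix with $\|\mathsf C-I\|\le\gamma\le1/2$, and let

$$
dY=-\nabla\Phi(Y)\,ds+\sqrt{2\mathsf C}\,dB
$$

start from a deterministic point. For $M\ge2$, put $\mathcal Q_l=\mathbb E\int_0^M\|\nabla_l\Phi(Y_s)\|^2ds$ and $\mathcal Q=\sum_l\mathcal Q_l$. Then

$$
\tfrac12\mathcal Q_k\le\Phi(Y_0)-\mathbb E\Phi(Y_M)+M(\beta_k+2\gamma^2\beta)+C_1\Big(\log M+\frac{\mathcal Q}M\Big),\tag{8}
$$

and $\|\nabla\Phi(Y_0)\|^2\le C_1(1+\mathcal Q)$. The constant $C_1$ depends only on $n$ and $\Lambda$.

*Proof.* Mollifying $\Phi$ preserves the hypotheses, and the conclusions pass to the limit. We may therefore assume that all its derivatives of order at least two are bounded. For $s>0$, the variable $Y_s$ then has a smooth positive density $\mu_s$, with finite entropy $\mathcal S_s$ and finite Fisher information $\mathcal J_s=\mathbb E\|\nabla\log\mu_s\|^2$.

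Let $v=\nabla\Phi+\nabla\log\mu_s$. Integration by parts in block $l$ gives

$$
\mathbb E\|v_l\|^2=\mathbb E\|\nabla_l\Phi\|^2+\mathbb E\|\nabla_l\log\mu_s\|^2-2\,\mathbb E\operatorname{tr}\nabla^2_{ll}\Phi .
$$

Hence $\mathcal J_s\le\mathbb E\|v\|^2+2\beta$ and $\mathbb E\|v\|^2\ge\mathbb E\|\nabla_k\Phi\|^2-2\beta_k$. The Fokker–Planck equation now gives

$$
\begin{aligned}
\frac d{ds}\big(\mathbb E\Phi-\mathcal S_s\big)&=-\mathbb E\|v\|^2-\mathbb E\langle v,(\mathsf C-I)\nabla\log\mu_s\rangle\\
&\le-\tfrac34\mathbb E\|v\|^2+\gamma^2\mathcal J_s\\
&\le-\tfrac12\mathbb E\|\nabla_k\Phi\|^2+\beta_k+2\gamma^2\beta .
\end{aligned}
$$

Integrate this over $[1,M]$. On $[0,1]$, use instead Itô's formula:

$$
\mathbb E\int_0^1\|\nabla\Phi\|^2ds\le\Phi(Y_0)-\mathbb E\Phi(Y_1)+\tfrac32n\Lambda .
$$

It remains to bound $\mathcal S_M-\mathcal S_1$.

The Fokker–Planck equation also gives $\dot{\mathcal S}_s\ge\mathcal J_s/2-n\Lambda$. The inequality of Stam (1959) states that $\mathcal J_se^{2\mathcal S_s/n}\ge2\pi en$. So $y=e^{2\mathcal S_s/n}\ge0$ satisfies $\dot y\ge2\pi e-2\Lambda y$, which gives $\mathcal S_1\ge-C_1$.

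In the other direction, $\mathbb E\|Y_M-Y_0\|^2\le2M\mathcal Q+6nM$. Gaussians maximize entropy for a given second moment, so

$$
\mathcal S_M\le C_1\log M+\tfrac n2\log(1+\mathcal Q/M).
$$

This proves (8).

For the last claim, Grönwall's inequality gives

$$
\|Y_s-Y_0\|\le e^{\Lambda s}\Big(s\|\nabla\Phi(Y_0)\|+2\sup_{r\le s}\|B_r\|\Big).
$$

Thus $\|\nabla\Phi(Y_s)\|\ge\frac12\|\nabla\Phi(Y_0)\|-C_1\sup_{r\le1}\|B_r\|$ for all $s\le1$ with $\Lambda se^{\Lambda s}\le1/2$. Rearrange, square and integrate over these $s$. ∎

*Proof of Theorem 3.* **Rescaling.** Set $h=T^{-1/2}$, $Y=T^{1/4}\vartheta^{-1/2}\mathsf A^{-1/2}\Theta$ and $\Phi(Y)=\sqrt Tf(\Theta)/\vartheta$. Then

$$
\|\nabla_k\Phi\|^2=\sqrt T\,a_k\|\nabla f_k\|^2/\vartheta,\qquad\nabla^2\Phi=\mathsf A^{1/2}\,\nabla^2f\,\mathsf A^{1/2}.
$$

In particular, $\Lambda$ can be taken independent of $T$ and of the instance. Taking the trace of block $l$ in the temperature condition gives $\vartheta d\le a_lp_l\sigma_l^2$. Therefore $\operatorname{tr}\nabla^2_{ll}\Phi\le a_lLp_ld\le\beta_l$, where $\beta_l:=P_l(a)/\vartheta$.

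**Comparison on a block.** Fix $M\ge2$, let each step last time $h$, and split the run into blocks of duration between $M$ and $2M$. Condition on the start $Y_0$ of a block, and put $K=1+\|\nabla\Phi(Y_0)\|^2$. With $e_t$ denoting the sampled edge, the algorithm reads

$$
Y_{t+1}=Y_t-h\nabla\Phi(Y_t)+\sqrt h\,\nu(e_t)+m_t .
$$

Here $\nu(e)$ is $-\vartheta^{-1/2}\mathsf A^{1/2}$ times the noise of edge $e$ at the start of the block. It is uniformly bounded by Assumption 1. It has mean zero and covariance $2\mathsf C$, with $\|\mathsf C-I\|\le\gamma$.

The remainder $m_t$ is a martingale difference. It accounts for the random choice of rows and for the change of the noise since the start of the block. The noise is Lipschitz in $\Theta$ by Assumption 2, so

$$
\|m_t\|\le O(h)\big(\|\nabla\Phi(Y_t)\|+\|Y_t-Y_0\|\big).
$$

The inequalities of Doob and Grönwall give $\mathbb E\sup_t\|Y_t-Y_0\|^2=O(K)$ and $\mathbb E\sup_t\|\sum_{t'<t}m_{t'}\|^2=O(hK)$ on the block.

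The partial sums of $\sqrt h\,\nu(e_t)$ are a bounded linear image of the centered and rescaled edge counts. The law of these counts does not depend on the instance. By Donsker's theorem, Skorokhod's representation and bounded fourth moments, they can be coupled to a Brownian motion with uniform error $o(1)$ in $L^2$.

Let $\widetilde Y$ be the diffusion of Lemma 3, started at $Y_0$ and driven by the image of this Brownian motion. Grönwall's inequality gives

$$
\mathbb E\sup_s\|Y_{\lfloor s/h\rfloor}-\widetilde Y_s\|^2=o(1)K,
$$

uniformly over instances and blocks. Since $\nabla\Phi$ is Lipschitz, replacing the diffusion by the algorithm changes each term of (8) by $o(1)K$. By the last claim of Lemma 3, this error is $o(1)(1+\mathcal Q)$. So for large $T$, inequality (8) holds for the algorithm on each block, with $C_1$ multiplied by an absolute constant.

**Summation.** Take expectations and sum over the at most $\sqrt T/M$ blocks. The values of $\Phi$ telescope to at most $\sqrt T\Delta/\vartheta$. The terms $\mathcal Q$ sum to $O(\sqrt T)$ by Proposition 1, with a constant independent of $M$. Multiplying by $\vartheta/\sqrt T$ and letting $T\to\infty$ gives

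$$
\tfrac12a_kR_k\le\Delta+P_k(a)+2\gamma^2P(a)+C_2\frac{\log M}M,
$$

where $C_2$ does not depend on $M$. Let $M\to\infty$. ∎

*Proof of Corollary 3.* Take $a_k=\alpha/p_k$ with $\alpha^2=\Delta/\big(L\sigma^2(1+2\gamma^2N)\big)$. The temperature condition holds with $\vartheta=\alpha\varsigma^2/2$, and $P_k+2\gamma^2P=\Delta$. Theorem 3 gives

$$
R_k\le\frac{4\Delta p_k}{\alpha}=2\sqrt{1+2\gamma^2N}\;R_k^{\rm solo}.\qquad∎
$$
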